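# Minimax Estimation of Varying Coefficients With Zero Regions: A Dyadic Partition Approach

Claude

*Autonomous unpublished manuscript*

**Summary.** Yang et al. (2023) modelled varying coefficients as soft-thresholded functions of smoothness $m$. With $s$ active covariates they obtained the squared error rate $sn^{-2m/(2m+1)}$, which does not improve as the zero regions grow. We determine the minimax rate, including its logarithmic factors, in terms of the length and number of the nonzero intervals. If the nonzero regions have average length at most $\lambda$ and there are $p$ covariates, then under explicit size conditions the rate is
$$
s\,\lambda^{\min\{1,\,5/(2m+1)\}}\left\{\frac{\log(e/\lambda)}{n}\right\}^{2m/(2m+1)}+\frac{s\log(ep/s)}{n}.
$$
It improves further when there are few nonzero intervals. One polynomial-time estimator attains these rates without knowing the smoothness, the sparsity, the thresholds or the zero regions.

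**Key words:** Adaptive estimation; Local sparsity; Minimax rate; Soft-thresholding.

The following notation is used throughout. Let $\mathbb D=[0,1]$. We write $|I|$ for the Lebesgue measure of $I\subset\mathbb D$, $|u|$ for the Euclidean norm of a vector, and $\#S$ for cardinality. For scalar or vector functions on $\mathbb D$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $\mathcal L_2$ norm and inner product. The indicator of an event $\Omega$ is $\mathcal I(\Omega)$. The soft-thresholding operator is $\zeta(\theta,\alpha)=\mathrm{sign}(\theta)(|\theta|-\alpha)_+$.

A dyadic number is one of $1,1/2,1/4,\ldots$. A dyadic partition is a finite partition of $\mathbb D$ into intervals $[i2^{-l},(i+1)2^{-l}]$, with endpoints ignored. For $m>0$, put
$$
d=\lceil m\rceil-1,\quad \nu=\min(m,1),\quad \mu=\min(m,2),\quad \gamma=\frac{2\mu+1}{2m+1},\quad q=n^{1/(2m+1)}.
$$
Let $\mathbb F(m,L)$ consist of the functions $\theta$ with $\|\theta^{(i)}\|_\infty\le L$ for $1\le i\le d$ and $|\theta^{(d)}(w)-\theta^{(d)}(w')|\le L|w-w'|^{m-d}$. Positive constants $c,C$ may change from line to line. They depend only on the constants in Section 2 and on the tuning constant $A$ in Section 3. We write $x\asymp y$ if $cy\le x\le Cy$.

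## 1. Model and earlier work

We observe $2n$ independent copies of $(Y,\boldsymbol X,W)\in\mathbb R\times\mathbb R^p\times\mathbb D$, where
$$
Y=\boldsymbol X^T\boldsymbol\beta(W)+\epsilon .
$$
The sample size is written as $2n$ because the sample will be halved. Let $\lambda_j$ be the measure of $\{w:\beta_j(w)\ne0\}$, and let $K_j\le\infty$ be its number of connected components. Let $\tilde p$ be the number of nonzero functions $\beta_j$.

Suppose that $\beta_j=\zeta(\theta_j,\alpha_j)$ with $\theta_j$ of smoothness $m>1/2$. The general case of Theorem 1 of Yang et al. (2023) gives the error $O_p\{(\tilde pq'/n)^{1/2}+\tilde p^{1/2}q'^{-m}\}$. Here $q'$ is the number of spline basis functions, and $\tilde p=o\{\min(n/q',q'^{2m})\}$ is assumed. The best squared error obtainable from this bound is $\tilde pn^{-2m/(2m+1)}$.

Klopp and Pensky (2015) proved a lower bound of the same order for sparse varying coefficient models with smooth coefficients. Their block lasso attains it up to a logarithmic factor, and up to a constant in some regimes. Raskutti et al. (2012) found the analogous minimax rate for sparse additive models, including the selection term $s\log(p/s)/n$. None of these rates involves the size of the zero regions.

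Kong et al. (2015) and Tu et al. (2020) developed penalized methods for identifying zero regions. The work closest in aim to ours is that of Bodelet et al. (2026). For dependent data and Lipschitz coefficients, they bound the error of a local lasso at a point by the number of coefficients active near that point, with a penalty that grows with $p$. Such bounds suggest an integrated risk proportional to $\sum_j\lambda_j$. For independent data, we show that this is correct up to a precise logarithmic factor when $m\le2$, and that it fails when $m>2$.

## 2. Regularity conditions

**(C1)** For some $M_0\ge1$, either (a) $\max_j|X_j|\le M_0$ almost surely, or (b) $\mathrm E[\exp\{(u^T\boldsymbol X)^2/M_0^2\}\mid W]\le2$ for every unit vector $u$.

**(C2)** The eigenvalues of $\mathrm E(\boldsymbol X\boldsymbol X^T\mid W)$ lie in $[M_1,M_2]\subset(0,\infty)$ almost surely.

**(C3)** $\mathrm E\{\exp(t\epsilon)\mid\boldsymbol X,W\}\le\exp(\sigma^2t^2/2)$ for all $t\in\mathbb R$, where $\sigma>0$.

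**(C4)** $W$ has a density with values in $[M_3,M_4]\subset(0,\infty)$.

**(C5)** $\beta_j=\zeta(\theta_j,\alpha_j)$ with $\theta_j\in\mathbb F(m,L)$ and $\|\beta_j\|_\infty\le L$. The thresholds satisfy $\alpha_j\ge\alpha>0$, and $0<m\le r+1$ for a given integer $r\ge0$.

Conditions (C1a) and (C2)–(C4) correspond to the design and error conditions of Yang et al. (2023). Condition (C1b) also admits Gaussian covariates. Condition (C5) is their soft-thresholding representation with explicit constants. We do not need their invertibility condition on the Hessian.

Put $a_1=M_1M_3/2$ and $a_2=2M_2M_4$. By (C2) and (C4), every square integrable $\boldsymbol v$ satisfies
$$
2a_1\|\boldsymbol v\|^2\le \mathrm E\{\boldsymbol X^T\boldsymbol v(W)\}^2\le (a_2/2)\|\boldsymbol v\|^2. \tag{2.1}
$$

## 3. Estimation and convergence rates

### 3.1 *The estimator*

For $1\le k\le p$, let
$$
G_k=k\log(ep)\log^2n\ \text{ under (C1a)},\qquad G_k=k\log(ep/k)+\log n\ \text{ under (C1b)}.
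$$
Fix a constant $A\ge1$ large enough for Lemma 3. The required size depends only on $r,M_0,\ldots,M_4$. Call $k$ admissible if $AG_k\le n$, and let $\tau_k$ be the smallest dyadic number that is at least $AG_k/n$. For $n\ge3$, $\tau_k$ is nondecreasing in $k$ and $k/\tau_k\le n$.

Let $\mathbb V_k$ be the space of $p$-vectors of functions that are polynomials of degree at most $r$ on each dyadic interval of length $\tau_k$. For positive integers $D$ and $a$, let $\mathbb A_a=\mathbb A_a(k,D)$ consist of those $\boldsymbol b\in\mathbb V_k$ for which there is a set $S$ with the following properties:

- $\#S\le ak$, and $b_j=0$ for $j\notin S$.
- For $j\in S$, $b_j$ is a polynomial on each interval of a dyadic partition $\mathcal P_j$ whose intervals have length at least $\tau_k$.
- $\sum_{j\in S}\#\mathcal P_j\le aD$.

Let $\Pi_a$ be the nearest-point map onto $\mathbb A_a$ in the norm $\|\cdot\|$. All ties are broken by a fixed rule. Define $\boldsymbol g(\boldsymbol b)\in\mathbb V_k$ by
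$$
\langle\boldsymbol g(\boldsymbol b),\boldsymbol v\rangle=\frac1n\sum_{i=1}^n\{Y_i-\boldsymbol X_i^T\boldsymbol b(W_i)\}\boldsymbol X_i^T\boldsymbol v(W_i),\qquad\boldsymbol v\in\mathbb V_k .
$$
Put $\kappa=a_2/a_1$ and $T=\lceil4\kappa\log(8\kappa)\rceil$. The estimator is computed in three steps.

(1) For every admissible $k$ and every $D\le n$, start from $\boldsymbol b=0$ and repeat the following cycle $\lceil\log_2n\rceil$ times:
$$
\boldsymbol b^{(0)}=\boldsymbol b,\qquad \boldsymbol b^{(i)}=\boldsymbol b^{(i-1)}+a_2^{-1}\Pi_{2^i}\boldsymbol g(\boldsymbol b^{(i-1)})\quad(1\le i\le T),\qquad \boldsymbol b\leftarrow\Pi_1\boldsymbol b^{(T)}.
$$
Call the result $\hat{\boldsymbol b}_{k,D}$.

(2) Among these at most $n^2$ candidates, let $\check{\boldsymbol\beta}$ minimize the residual sum of squares on observations $n+1,\ldots,2n$.

(3) Obtain $\hat{\boldsymbol\beta}$ by truncating each component of $\check{\boldsymbol\beta}$ to $[-n,n]$.

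The procedure does not use $m,L,\sigma,\tilde p,\alpha_j,\lambda_j$ or $K_j$. Fitting over dyadic partitions follows Donoho (1997). Gradient steps projected onto a union of subspaces are due to Baraniuk et al. (2010) and Blumensath (2011). Enlarging the model to obtain a contraction is related to ideas of Jain et al. (2014) and Hegde et al. (2015). The main new ingredients are Lemmas 1 and 2 and the matching lower bound.

### 3.2 *Main results*

For $0<\lambda\le1$ and $K\in\{1,2,\ldots,\infty\}$, define $\psi(\lambda,K)=\min\{\psi_1(\lambda),\psi_2(\lambda,K)\}$, where
$$
\psi_1(\lambda)=\lambda^{\gamma}\left\{\frac{\log(e/\lambda)}n\right\}^{2m/(2m+1)},\qquad
\psi_2(\lambda,K)=\lambda n^{-2m/(2m+1)}+\frac Kn\log\Big(e+\frac qK\Big).
$$

THEOREM 1 (Convergence rate): *Assume (C1)–(C5) and $n\ge\max(3,L)$. Let $s$ be any integer with $\max(1,\tilde p)\le s\le p$ and $2AG_s\le n^{2m/(2m+1)}$. Then*
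$$
\mathrm E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C\bigg\{\sum_{j:\beta_j\ne0}\psi(\lambda_j,K_j)+\frac{s\log(enp/s)}n+s\Big(\frac{G_s}n\Big)^3\bigg\}.
$$

For $1\le s\le p$ and given thresholds, let $\mathbb B=\mathbb B(s,\lambda,K)$ be the set of $\boldsymbol\beta$ satisfying (C5) with
$$
\tilde p\le s,\qquad\sum_j\lambda_j\le s\lambda,\qquad\sum_jK_j\le sK .
$$
Put
$$
R=s\,\psi(\lambda,K)+s\log(ep/s)/n .
$$

THEOREM 2 (Minimax optimality): *Fix any distribution of $(\boldsymbol X,W)$ satisfying (C1), (C2) and (C4). Suppose that $n\ge\max(3,L)$ and*
$$
n\lambda^{2\mu+1}\ge\log\{ep/(s\lambda)\}. \tag{3.1}
$$

*(a) If (C3) holds and $2AG_s\le n^{2m/(2m+1)}$, then*
$$
\sup_{\boldsymbol\beta\in\mathbb B}\mathrm E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C\{R+s(G_s/n)^3\}.
$$

*(b) If $\epsilon\sim N(0,\sigma^2)$ is independent of $(\boldsymbol X,W)$, then every estimator $\tilde{\boldsymbol\beta}$ satisfies*
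$$
\sup_{\boldsymbol\beta\in\mathbb B}\Pr\Big[\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge c\{R+s\min(\lambda,s/n)^3\}\Big]\ge\frac17 .
$$

*(c) If the errors are as in (b) and $2AG_s\le n^{2\nu/(2\nu+1)}$, then*
$$
\inf_{\tilde{\boldsymbol\beta}}\sup_{\boldsymbol\beta\in\mathbb B}\mathrm E\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\asymp R,
$$
*and $\hat{\boldsymbol\beta}$ attains this rate.*

*Comparison with the earlier rate.* We always have $\psi\le Cn^{-2m/(2m+1)}$, and $\psi$ is of smaller order whenever $\lambda\to0$. For example, take $m=3$, $\lambda=n^{-1/10}$, $s\le n^{1/2}$ and $p$ polynomial in $n$. The rate of Yang et al. (2023) is $sn^{-6/7}$. The minimax rate is $sn^{-13/14}(\log n)^{6/7}$ for $K=\infty$, and $sn^{-67/70}$ for bounded $K$.

*The change at $m=2$.* The exponent of $\lambda$ in $\psi_1$ is $\gamma=\min\{1,5/(2m+1)\}$. However smooth $\theta$ is, thresholding near a local maximum can leave a parabolic cap of width $\ell$ and squared norm of order $\ell^5$. The lower bound is built from such caps.

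*The cubic term.* For $m\ge1$, part (c) covers $s$ up to $n^{2/3}$, apart from factors of $\log n$ and $\log p$. For larger $s\le n\lambda$ in the range of (a), the rate has the additional term $s^4/n^3$. Its upper and lower bounds agree up to logarithmic factors, and up to constants under (C1b) with $p\le Cs$.

Suppose that $m>3/2$ and $n^{(4m+3)/(6m+3)}\ll s\ll n^{2m/(2m+1)}$. Then no estimator attains $sn^{-2m/(2m+1)}$ uniformly over $\mathbb B(s,1,\infty)$, although the growth condition of Yang et al. (2023) allows these values of $s$. Their theorem also assumes the Hessian condition omitted here.

*Scope.* Theorem 1 holds without (3.1), but we do not claim that it is sharp there. We make no claim about confidence intervals.

Exact zeros can be obtained by thresholding $\hat{\boldsymbol\beta}$. Since $\zeta(\cdot,t)$ is 1-Lipschitz, $\|\zeta(\hat{\boldsymbol\beta},t)-\boldsymbol\beta\|\le\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|+t(s\lambda)^{1/2}$. The falsely nonzero regions have total length at most $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2/t^2$. In case (c), the nonadaptive choice $t^2=R/(s\lambda)$ therefore keeps the rate $R$ and gives nonzero regions of expected total length $O(s\lambda)$.

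## 4. Technical derivations

### 4.1 *Properties of $\zeta(\theta,\alpha)$*

In this subsection $f=\zeta(\theta,\alpha)$, with $\theta\in\mathbb F(m,L)$ and an arbitrary threshold $\alpha>0$. The set $\{f\ne0\}$ has measure at most $\lambda\in(0,1]$ and at most $K\ge1$ components. A component is *inner* if it contains neither 0 nor 1. The other components, of which there are at most two, are *outer*. For an inner component $I$, let $\rho_I(w)$ be the distance from $w$ to the nearer endpoint, and let $e_I=\int_If^2$.

LEMMA 1: *For any finite family of inner components, there are numbers $H_I\in[|I|,1]$ with $\sum_IH_I\le4d+2$ such that*
$$
|f(w)|\le LH_I^{m-\mu}|I|^{\mu-\nu}\rho_I(w)^\nu,\qquad w\in I. \tag{4.1}
$$
*Moreover, summing over all inner components,*
$$
\sum_Ie_I^{1/(2m+1)}\le C\lambda^\gamma. \tag{4.2}
$$

**Proof of Lemma 1:** We treat the components on which $f>0$ and obtain $\sum H_I\le2d+1$. The negative components are symmetric. On a positive component, $f=\theta-\alpha$, and $\theta-\alpha$ vanishes at both endpoints.

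For $m\le2$, take $H_I=|I|$. If $m\le1$, then (4.1) is the Hölder condition. If $1<m\le2$, then $\theta'$ has a zero in $I$, so $|\theta'|\le L|I|^{m-1}$ on $I$. This gives (4.1).

Now let $m>2$. Again $\theta'$ has a zero in $I$, so it suffices to show that $|\theta''|\le LH_I^{m-2}$ on $I$. If there are at most $d$ positive components in the family, take $H_I=1$.

Otherwise, order them from left to right and divide them into consecutive groups of between $d+1$ and $2d+1$ members. Let $H_I$ be the length of the convex hull of the group containing $I$. The hulls have disjoint interiors, so $\sum H_I\le2d+1$.

A hull of length $H$ contains at least $d+1$ distinct zeros of $\theta-\alpha$. By Rolle's theorem, each of $\theta',\ldots,\theta^{(d)}$ has a zero in it. Hence $|\theta^{(d)}|\le LH^{m-d}$ on the hull, and successive integration gives $|\theta''|\le LH^{m-2}$. This proves (4.1).

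By (4.1), $e_I\le L^2H_I^{2(m-\mu)}|I|^{2\mu+1}$, so $e_I^{1/(2m+1)}\le CH_I^{1-\gamma}|I|^\gamma$. Hölder's inequality gives (4.2) for every finite family, and hence for all inner components. ■

The next lemma controls the corners of $f$. Its case distinction at $m=3/2$ reflects the classical limit on the $\mathcal L_2$ smoothness preserved by truncation (Bourdaud and Meyer, 1991).

LEMMA 2 (Approximation): *Let $\tau\le h$ be dyadic numbers and put $N=\min(K,\lambda^\gamma/h)$. There are a dyadic partition $\mathcal P$ into intervals of length at least $\tau$, and a function $b$ that is a polynomial of degree at most $d$ on each of them, such that*
$$
\|b-f\|^2\le C\{\lambda h^{2m}+Nh^{2m+1}+\tau^{2\nu+1}\}, \tag{4.3}
$$
$$
\#\mathcal P\le C\Big\{\frac\lambda h+N\log\Big(e+\frac1{Nh}\Big)+\log\frac e\tau\Big\}. \tag{4.4}
$$

**Proof of Lemma 2:**

*Step 1: discarding small components.* Call an inner component heavy if $e_I>h^{2m+1}$, and light otherwise. By (4.2), the number of heavy components is at most $\min(K,C\lambda^\gamma/h)\le CN$. Also,
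$$
\sum_{I\text{ light}}e_I\le\min\Big\{Kh^{2m+1},\,h^{2m}\sum_Ie_I^{1/(2m+1)}\Big\}\le CNh^{2m+1}.
$$

*Step 2: trimming the other components.* Apply Lemma 1 to the heavy components. For each of them, let $\delta_I'$ be the largest dyadic number not exceeding $h(1+H_I/h)^{-m}$, and put $\delta_I=\max(\delta_I',\tau)$. For an outer component, put $\delta_I=\tau$.

Let $I^*$ be the union of the closed dyadic intervals of length $\delta_I$ contained in $I$. It is a closed interval or is empty. Every point of $I\setminus I^*$ is within $\delta_I$ of an endpoint of $I$ at which $f=0$.

Since $|f(w)-f(w')|\le L|w-w'|^\nu$, an outer component has $\int_{I\setminus I^*}f^2\le C\tau^{2\nu+1}$. For a heavy component, (4.1) gives
$$
\int_{I\setminus I^*}f^2\le2L^2H_I^{2(m-\mu)}|I|^{2(\mu-\nu)}\min(\delta_I,|I|)^{2\nu+1}. \tag{4.5}
$$
Suppose that $\delta_I=\delta'_I$. Because $|I|\le H_I$ and $m(2\nu+1)\ge2(m-\nu)$, the right side of (4.5) is at most
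$$
2L^2h^{2m+1}(H_I/h)^{2(m-\nu)}(1+H_I/h)^{-m(2\nu+1)}\le2L^2h^{2m+1}.
$$
Suppose instead that $\delta_I=\tau$. If $m\le3/2$, then $\min(\tau,|I|)^{2\nu+1}\le\tau^{2m}|I|^{2\nu+1-2m}$, so (4.5) is at most $2L^2|I|h^{2m}$. If $m>3/2$, then $2(\mu-\nu)\ge1$, so (4.5) is at most $2L^2|I|\tau^3$.

Let $U$ be the union of the intervals $I^*$. Summing these bounds and using Step 1 shows that $\int_{\mathbb D\setminus U}f^2$ is at most the right side of (4.3).

*Step 3: the partition.* Starting from $\mathbb D$, bisect a dyadic interval $J$ whenever

- its interior contains an endpoint of some $I^*$, or
- $|J|>h$ and its interior meets $U$.

All these endpoints are multiples of $\tau$, so no interval of length $\tau$ is bisected. Let $\mathcal P$ be the resulting partition.

The interior of each $J\in\mathcal P$ is either disjoint from $U$ or contained in one $I^*$. In the first case, put $b=0$ on $J$. In the second case, $|J|\le h$ and $f=\theta\pm\alpha$ on $J$. Take $b$ to be a Taylor polynomial of degree $d$, so that $|b-f|\le Lh^m$ on $J$. Since $|U|\le\lambda$, (4.3) follows.

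*Step 4: counting.* The number of bisections is $\#\mathcal P-1$. The set $U$ consists of at most $CN+2$ intervals. For dyadic $x>h$, the number of bisected intervals of length $x$ is therefore at most $\lambda/x+4+\min(1/x,CN)$.

We sum over $x$. In the last summand, the terms with $1/x\le N$ total at most $2N$, and there are at most $C\log\{e+1/(Nh)\}$ other terms. Hence the sum is at most the right side of (4.4).

An interval of length at most $h$ is bisected only if its interior contains an endpoint of some $I^*$. Such an endpoint is a multiple of $\delta_I$, so it causes at most $\log_2(h/\delta_I)$ of these bisections. The outer components thus contribute at most $C\log(e/\tau)$. For the heavy components, the inequality $1+H/h\le\{1+1/(Nh)\}(1+NH)$ gives
$$
\sum_I\log_2\frac h{\delta_I}\le C\sum_I\Big\{1+\log\Big(1+\frac1{Nh}\Big)+NH_I\Big\}\le CN\log\Big(e+\frac1{Nh}\Big).
$$
This proves (4.4). ■

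### 4.2 *Properties of $\mathbb A_a$ and $\mathbb V_k$*

Each $\mathbb A_a$ is a finite union of linear subspaces, indexed by $(S,(\mathcal P_j)_{j\in S})$. Every interval in the common refinement of two dyadic partitions belongs to one of the two. Hence
$$
\mathbb A_a+\mathbb A_{a'}\subset\mathbb A_{a+a'}. \tag{4.6}
$$
The point $\boldsymbol v=\Pi_a\boldsymbol z$ has the largest norm among the orthogonal projections of $\boldsymbol z$ onto these subspaces. Therefore
$$
\langle\boldsymbol z,\boldsymbol v\rangle=\|\boldsymbol v\|^2,\qquad\langle\boldsymbol z,\boldsymbol u\rangle\le\|\boldsymbol v\|\,\|\boldsymbol u\|\quad(\boldsymbol u\in\mathbb A_a). \tag{4.7}
$$

Each subspace has dimension at most $(r+1)aD$, and their number is at most
$$
(ep/k)^{ak}\,4^{aD}. \tag{4.8}
$$
Indeed, $S$ is a union of $a$ sets of size at most $k$. Given $S$, the binary trees of the partitions are encoded in preorder by a string of fewer than $2aD$ bits.

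For a dyadic interval $J$ of length $\tau_k$, let $\boldsymbol B_J$ be the vector of orthonormal Legendre polynomials of degrees $0,\ldots,r$ on $J$, extended by zero. Since $|\boldsymbol B_J(w)|^2\le(r+1)^2/\tau_k$,
$$
\sup_w|\boldsymbol v(w)|^2\le(r+1)^2\|\boldsymbol v\|^2/\tau_k,\qquad\boldsymbol v\in\mathbb V_k. \tag{4.9}
$$

## 5. Technical proofs

Write $\langle\boldsymbol u,\boldsymbol v\rangle_n=n^{-1}\sum_{i\le n}\{\boldsymbol X_i^T\boldsymbol u(W_i)\}\{\boldsymbol X_i^T\boldsymbol v(W_i)\}$, with seminorm $\|\cdot\|_n$. Let $\boldsymbol\epsilon$ be the error vector of either half of the sample. Let $u_1,\ldots,u_Q$ be unit vectors that are fixed given the covariates of that half and the data of the other half. By (C3), a union bound and integration of the tail, the corresponding conditional expectation satisfies
$$
\mathrm E\max_{l\le Q}(u_l^T\boldsymbol\epsilon)^2\le2\sigma^2\{1+\log(2Q)\}. \tag{5.1}
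$$

We also use Theorem 1.1 of Brugiapaglia et al. (2021). It provides absolute constants $\delta_0,C_0,C_1>0$ with the following property. Let $V_1,\ldots,V_n$ be independent copies of a vector $V\in\mathbb R^P$ whose entries are bounded in absolute value by $B$. Let $\mathcal U$ be a subset of the $\ell_1$ ball of radius $t^{1/2}$. Suppose that $0<\delta<\delta_0$ and $n\ge C_0\delta^{-2}tB^2\log(eP)\log^2(tB^2/\delta)$. Then, with probability at least $1-2\exp\{-\delta^2n/(tB^2)\}$,
$$
\sup_{u\in\mathcal U}\Big|\frac1n\sum_i(u^TV_i)^2-\mathrm E(u^TV)^2\Big|\le C_1\delta\Big\{1+\sup_{u\in\mathcal U}\mathrm E(u^TV)^2\Big\}. \tag{5.2}
$$

LEMMA 3 (Empirical norms): *Assume (C1), (C2), (C4) and $n\ge3$. If $A$ is large enough, the following hold for admissible $k$ and $k'$.*

*(a) There is an event $\Omega_k$, determined by the first half of the sample and of probability at least $1-n^{-4}$, on which*
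$$
a_1\|\boldsymbol v\|^2\le\|\boldsymbol v\|_n^2\le a_2\|\boldsymbol v\|^2
$$
*for all $\boldsymbol v\in\mathbb V_k$ with at most $2^{T+1}k$ nonzero components.*

*(b) Let $\boldsymbol b\in\mathbb V_k$ and $\boldsymbol b'\in\mathbb V_{k'}$ be fixed, with at most $k$ and $k'$ nonzero components respectively. Then $\boldsymbol v=\boldsymbol b-\boldsymbol b'$ satisfies $\Pr(\|\boldsymbol v\|_n^2<a_1\|\boldsymbol v\|^2)\le n^{-6}$.*

**Proof of Lemma 3:** Constants in this proof depend only on $r,M_0,\ldots,M_4$.

(a) Both squared norms are sums over the at most $n$ dyadic intervals $J$ of length $\tau_k$. It suffices to prove the inequalities on one $J$ with failure probability at most $n^{-5}$. Let $V=\boldsymbol X\otimes\boldsymbol B_J(W)$. By (2.1), $\mathrm E(u^TV)^2\in[2a_1,a_2/2]$ for unit vectors $u$.

Under (C1a), apply (5.2) to the unit vectors with at most $t=2^{T+1}k(r+1)$ nonzero entries. Take $B^2=M_0^2(r+1)^2/\tau_k$ and a constant $\delta$ with $C_1\delta(1+a_2)\le a_1$. Then
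$$
tB^2\le Cn/\{A\log(ep)\log^2n\}.
$$
For large $A$, the sample size requirement holds and the failure probability is at most $2\exp(-cA\log^2n)\le n^{-5}$.

Under (C1b), Chernoff's bound shows that the number of $W_i$ in $J$ is within a factor $1\pm1/4$ of its mean, except with probability $2e^{-cn\tau_k}$. Condition on which observations fall in $J$. Their vectors $\tau_k^{1/2}V_i$ are independent and identically distributed, with sub-Gaussian norm at most $M_0(r+1)$. The eigenvalues of their second moment matrix lie in $[c,C]$.

Fix a set of $\min(p,2^{T+1}k)$ covariates. Bernstein's inequality on a $1/4$-net (Vershynin, 2018, Section 4.6) shows that the corresponding empirical second moment matrix is within a factor $1\pm1/4$ of its expectation, except with probability $2\exp(Ck-cn\tau_k)$. There are at most $(ep/k)^{Ck}$ such sets, and $n\tau_k\ge A\{k\log(ep/k)+\log n\}$. Since $(3/4)^2>1/2$ and $(5/4)^2<2$, a union bound proves (a).

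(b) Assume that $k\le k'$ and $\boldsymbol v\ne0$. Write $\boldsymbol v=\boldsymbol v_1+\boldsymbol v_2$, where $\boldsymbol v_1$ keeps the components in which $\boldsymbol b$ is nonzero. Then $\boldsymbol v_1\in\mathbb V_k$ and $\boldsymbol v_2\in\mathbb V_{k'}$ have at most $k$ and $k'$ nonzero components. Both have norm at most $\|\boldsymbol v\|$.

Put $Z=\{\boldsymbol X^T\boldsymbol v(W)\}^2$. Under (C1a), (4.9) gives $Z\le C(k/\tau_k+k'/\tau_{k'})\|\boldsymbol v\|^2$. Under (C1b), it gives $\mathrm EZ^2\le C\,\mathrm E|\boldsymbol v(W)|^4\le C\|\boldsymbol v\|^4/\tau_k$. In both cases,
$$
\mathrm EZ^2\le Cn\|\boldsymbol v\|^4/(A\log n).
$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Chernoff's method gives
$$
\Pr(\|\boldsymbol v\|_n^2\le\mathrm EZ/2)\le\exp\{-n(\mathrm EZ)^2/(8\mathrm EZ^2)\}\le n^{-cA}.
$$
Together with (2.1), this proves (b). ■

LEMMA 4 (Oracle inequality): *Assume (C1)–(C4). For admissible $k$, $D\le n$ and any fixed $\boldsymbol b^*\in\mathbb A_1(k,D)$,*
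$$
\mathrm E\{\|\hat{\boldsymbol b}_{k,D}-\boldsymbol b^*\|^2\mathcal I(\Omega_k)\}\le C\Big\{\|\boldsymbol b^*-\boldsymbol\beta\|^2+\frac{\|\boldsymbol b^*\|^2+D+k\log(ep/k)}n\Big\}.
$$

**Proof of Lemma 4:** Work on $\Omega_k$, and let
$$
Z=\sup\{|\langle\boldsymbol g(\boldsymbol b^*),\boldsymbol v\rangle|:\boldsymbol v\in\mathbb A_{2^{T+1}},\ \|\boldsymbol v\|\le1\}.
$$
Within one cycle, put $\boldsymbol\Delta_i=\boldsymbol b^*-\boldsymbol b^{(i)}$ and $\boldsymbol v_i=\Pi_{2^i}\boldsymbol g(\boldsymbol b^{(i-1)})$. By (4.6) and induction, $\boldsymbol\Delta_i\in\mathbb A_{2^{i+1}}$. For $\boldsymbol v\in\mathbb V_k$,
$$
\langle\boldsymbol g(\boldsymbol b^{(i-1)}),\boldsymbol v\rangle=\langle\boldsymbol\Delta_{i-1},\boldsymbol v\rangle_n+\langle\boldsymbol g(\boldsymbol b^*),\boldsymbol v\rangle .
$$
Taking $\boldsymbol v=\boldsymbol\Delta_{i-1}$ and then $\boldsymbol v=\boldsymbol v_i$, we obtain from (4.7) and Lemma 3(a) that
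$$
\|\boldsymbol v_i\|\ge a_1^{1/2}\|\boldsymbol\Delta_{i-1}\|_n-Z,\qquad\langle\boldsymbol\Delta_{i-1},\boldsymbol v_i\rangle_n\ge\|\boldsymbol v_i\|^2-Z\|\boldsymbol v_i\|.
$$
The first inequality implies $\|\boldsymbol v_i\|^2\ge a_1\|\boldsymbol\Delta_{i-1}\|_n^2/2-Z^2$. Hence
$$
\begin{aligned}
\|\boldsymbol\Delta_i\|_n^2&\le\|\boldsymbol\Delta_{i-1}\|_n^2-\frac{\|\boldsymbol v_i\|^2-2Z\|\boldsymbol v_i\|}{a_2}\\
&\le\|\boldsymbol\Delta_{i-1}\|_n^2-\frac{\|\boldsymbol v_i\|^2}{2a_2}+\frac{2Z^2}{a_2}
\le\Big(1-\frac1{4\kappa}\Big)\|\boldsymbol\Delta_{i-1}\|_n^2+\frac{5Z^2}{2a_2}.
\end{aligned}
$$
By the choice of $T$, it follows that $\|\boldsymbol\Delta_T\|^2\le\|\boldsymbol\Delta_0\|^2/8+10Z^2/a_1^2$. Since $\boldsymbol b^*\in\mathbb A_1$, we also have $\|\Pi_1\boldsymbol b^{(T)}-\boldsymbol b^*\|\le2\|\boldsymbol\Delta_T\|$. One cycle thus takes a squared error $x$ to at most $x/2+40Z^2/a_1^2$. Therefore
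$$
\|\hat{\boldsymbol b}_{k,D}-\boldsymbol b^*\|^2\le\|\boldsymbol b^*\|^2/n+80Z^2/a_1^2 .
$$

It remains to bound $Z$. Let $F$ range over the images in $\mathbb R^n$ of the subspaces forming $\mathbb A_{2^{T+1}}$, under the map $\boldsymbol v\mapsto(\boldsymbol X_i^T\boldsymbol v(W_i))_{i\le n}$. Let $P_F$ be the orthogonal projection onto $F$. On $\Omega_k$, the Cauchy–Schwarz inequality gives
$$
Z^2\le2a_2\Big\{\|\boldsymbol b^*-\boldsymbol\beta\|_n^2+n^{-1}\max_F|P_F\boldsymbol\epsilon|^2\Big\}.
$$
The unit sphere of $F$ has a $1/2$-net of size at most $5^{\dim F}$, and $|P_F\boldsymbol\epsilon|$ is at most twice the maximum of $u^T\boldsymbol\epsilon$ over this net. By (4.8) and (5.1), $\mathrm E\max_F|P_F\boldsymbol\epsilon|^2\le C\{D+k\log(ep/k)\}$. Applying (2.1) to the other term finishes the proof. ■

**Proof of Theorem 1:** Put $\tau=\tau_s$. Then $1/n\le\tau\le2AG_s/n\le1/q$, and so $\tau^{2\nu+1}\le\tau^3+1/n$. We use the fact that $x\log(e+y/x)$ is increasing in $x$ for each $y>0$.

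For each nonzero $\beta_j$, apply Lemma 2 in two ways. Let $(b_j^*,\mathcal P_j)$ be the resulting pair with the smaller value of
$$
E_j=\|b_j^*-\beta_j\|^2+\#\mathcal P_j/n .
$$

First, take $\lambda=\lambda_j$, and let $h$ be the largest dyadic number not exceeding $1/q$. Using $N\le K_j$ gives
$$
E_j\le C\{\psi_2(\lambda_j,K_j)+\tau^3+(\log n)/n\}.
$$

Second, take $\lambda=\max(\lambda_j,1/n)$, and let $h$ be the largest dyadic number not exceeding $\{\log(e/\lambda)/n\}^{1/(2m+1)}$. This last quantity lies in $[1/q,1]$, so $h\ge\tau$. Using $N\le\lambda^\gamma/h$ and $\lambda\le\lambda^\gamma$ gives
$$
E_j\le C\Big\{\lambda^\gamma h^{2m}+\frac{\lambda^\gamma\log(e/\lambda)}{nh}+\tau^3+\frac{\log n}n\Big\}\le C\Big\{\psi_1(\lambda_j)+\tau^3+\frac{\log n}n\Big\}.
$$
In the last step we used $\psi_1(1/n)\le\log(en)/n$.

Put $b_j^*=0$ when $\beta_j=0$, and let $D^*=\max(1,\sum_{j:\beta_j\neq0}\#\mathcal P_j)$. Then $D^*\le s/\tau\le n$ and $\boldsymbol b^*\in\mathbb A_1(s,D^*)$. Moreover, $\|\boldsymbol b^*\|^2\le2\|\boldsymbol b^*-\boldsymbol\beta\|^2+2sL^2$. Let $R_0$ be the expression in braces in the theorem, and let $\hat{\boldsymbol b}=\hat{\boldsymbol b}_{s,D^*}$. Lemma 4 gives
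$$
\mathrm E\{\|\hat{\boldsymbol b}-\boldsymbol\beta\|^2\mathcal I(\Omega_s)\}\le CR_0. \tag{5.3}
$$

Now condition on the first half of the sample, and let $\|\cdot\|_{n,2}$ be the empirical seminorm of the second half. Comparing the residual sums of squares of $\check{\boldsymbol\beta}$ and $\hat{\boldsymbol b}$ gives
$$
\|\check{\boldsymbol\beta}-\hat{\boldsymbol b}\|_{n,2}\le2\|\hat{\boldsymbol b}-\boldsymbol\beta\|_{n,2}+2n^{-1/2}\max_l|u_l^T\boldsymbol\epsilon|.
$$
Here the $u_l$ are the at most $n^2$ normalized nonzero vectors of fitted values of $\hat{\boldsymbol b}_{k,D}-\hat{\boldsymbol b}$. By (2.1) and (5.1), the conditional mean of $\|\check{\boldsymbol\beta}-\hat{\boldsymbol b}\|_{n,2}^2$ is at most $C\{\|\hat{\boldsymbol b}-\boldsymbol\beta\|^2+(\log n)/n\}$.

By Lemma 3(b) and a union bound, $a_1\|\check{\boldsymbol\beta}-\hat{\boldsymbol b}\|^2\le\|\check{\boldsymbol\beta}-\hat{\boldsymbol b}\|_{n,2}^2$ on an event $\Omega'$ of conditional probability at least $1-n^{-4}$. With (5.3), this yields
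$$
\mathrm E\{\|\check{\boldsymbol\beta}-\boldsymbol\beta\|^2\mathcal I(\Omega_s\cap\Omega')\}\le CR_0 .
$$
Truncation does not increase the error, because $L\le n$. Finally, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le4n^3$ always, so the complement of $\Omega_s\cap\Omega'$ contributes at most $8/n$. ■

The lower bounds use the following standard consequence of Fano's inequality.

LEMMA 5: *Assume (C2), (C4) and independent $N(0,\sigma^2)$ errors. Let $M\ge4$. Let $\boldsymbol u_{il}$, for $i\le Q$ and $l\le M$, be mutually orthogonal functions with common squared norm $v$, where $0<v\le\sigma^2\log M/(4a_2n)$. For fixed $\boldsymbol\beta^0$ and $\omega\in\{1,\ldots,M\}^Q$, put $\boldsymbol\beta^\omega=\boldsymbol\beta^0+\sum_i\boldsymbol u_{i\omega_i}$. Then every estimator satisfies*
$$
\max_\omega{\Pr}_\omega(\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^\omega\|^2\ge Qv/16)\ge1/7 .
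$$

**Proof of Lemma 5:** Let $\omega$ be uniformly distributed, and let $\tilde\omega_i$ maximize $\langle\tilde{\boldsymbol\beta}-\boldsymbol\beta^0,\boldsymbol u_{il}\rangle$ over $l$. If $\tilde\omega_i\ne\omega_i$, the projection of $\tilde{\boldsymbol\beta}-\boldsymbol\beta^\omega$ onto the span of $\boldsymbol u_{i1},\ldots,\boldsymbol u_{iM}$ has squared norm at least $v/2$.

Given the other coordinates of $\omega$, the $M$ possible distributions of the data have pairwise Kullback–Leibler divergences at most $na_2v/\sigma^2\le(\log M)/4$, by (2.1). Fano's inequality gives
$$
\Pr(\tilde\omega_i\ne\omega_i)\ge1-\frac14-\frac{\log2}{\log M}\ge\frac14 .
$$
The fraction of incorrect coordinates lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. ■

**Proof of Theorem 2:** Let
$$
\chi(x)=x\log(e+q/x),\qquad N_*=\{n\lambda^{2\mu+1}/\log(e/\lambda)\}^{1/(2m+1)}.
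$$
By (3.1), $N_*\ge1$. Since $\log(e/\lambda)\le1/\lambda$,
$$
n\psi_1(\lambda)=N_*\log(e/\lambda),\qquad n\psi_2(\lambda,K)=\lambda q+\chi(K),\qquad q\le N_*/\lambda^2. \tag{5.4}
$$
Thus $\log q\le3n\psi_1(\lambda)$ and $\log q\le\chi(1)\le n\psi_2(\lambda,K)$. Consequently,
$$
(\log n)/n\le C\psi(\lambda,K). \tag{5.5}
$$

(a). For $0<x\le1$ we have $\psi_1(x)\le C(1+x/\lambda)\psi_1(\lambda)$. For $x\ge\lambda$ this follows from $\gamma\le1$. For $x=u\lambda<\lambda$, it follows from $\log(e/x)\le\log(e/u)\log(e/\lambda)$ and $u^\gamma\log(e/u)\le C$.

Similarly, $\chi(x)\le(1+x/K)\chi(K)$ for finite $K$, because $\chi(x)$ is increasing and $\chi(x)/x$ is decreasing. Summing both inequalities over the active coefficients gives $\sum_j\psi(\lambda_j,K_j)\le Cs\psi(\lambda,K)$ on $\mathbb B$. Theorem 1 and (5.5) now prove (a).

(b). It suffices to obtain each term of the lower bound separately and then use the largest. Fix an infinitely differentiable function $\varphi:\mathbb R\to[0,1]$ that vanishes outside $[-1,1]$ and equals 1 on $[-1/2,1/2]$. Let $c_0>0$ be a sufficiently small constant. Inactive coefficients are given $\theta_j=0$.

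*Step 1: parabolic caps.* Let $1\le N\le K$ and $M\ge4/\lambda$ be integers. Divide $\mathbb D$ into $N$ equal blocks. Divide the middle half of block $i$ into $M$ equal intervals, with centres $t_{il}$ and half-width $\ell=1/(4NM)$. Put $H=2\ell$ if $m\le2$, and $H=1/(4N)$ if $m>2$. For $0<z\le c_0$, define
$$
f_{il}(w)=zH^{m-2}\varphi\Big(\frac{w-t_{il}}H\Big)\{\ell^2-(w-t_{il})^2\}.
$$
This function is supported in block $i$. It has the form $zH^mF\{(w-t_{il})/H\}$, where $F(x)=\varphi(x)\{(\ell/H)^2-x^2\}$. Since $\ell/H\le1/2$, the derivatives of $F$ up to order $d+1$ are bounded uniformly in $N$ and $M$.

A sum containing one such function from each block has a Hölder seminorm at most twice the largest seminorm of its terms. For small $c_0$, any such sum belongs to $\mathbb F(m,L)$ and is bounded by $\min(\alpha,L)$. Hence
$$
\zeta\Big(\alpha_j+\sum_if_{il_i},\ \alpha_j\Big)=\sum_i(f_{il_i})_+,\qquad(f_{il})_+=zH^{m-2}\{\ell^2-(w-t_{il})^2\}_+ .
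$$
This coefficient satisfies (C5). It has $N$ nonzero intervals, of total length $1/(2M)\le\lambda$. The caps $(f_{il})_+$ are mutually orthogonal, with squared norm
$$
v=\tfrac{16}{15}z^2H^{2m-4}\ell^5\asymp z^2N^{-(2m+1)}M^{-(2\mu+1)}. \tag{5.6}
$$

Choose $N=\min(K,\lfloor N_*\rfloor)$, $y=N_*/N\ge1$ and $M=\lceil4y^{1/2}/\lambda\rceil$. Then
$$
N^{-(2m+1)}M^{-(2\mu+1)}\ge c\,y^{2m-\mu+1/2}\,\frac{\log(e/\lambda)}n\ge c\,\frac{\log M}n .
$$
We can therefore choose $z$ so that $v$ is a small constant multiple of $(\log M)/n$. Use these caps in each of the first $s$ coefficients. Lemma 5 with $Q=sN$ gives the lower bound $csN(\log M)/n$.

If $K\ge N_*$, then $N\ge N_*/2$ and $M\ge e/\lambda$, so this bound is at least $cs\psi_1(\lambda)$. If $K<N_*$, then $N=K$, and (5.4) gives $q/K\le y/\lambda^2\le M^2$. The bound is then at least $cs\chi(K)/n$.

*Step 2: one long interval.* Suppose that $\lambda q\ge1$. Place $\lfloor\lambda q\rfloor$ disjoint blocks of length $1/q$ in $[0,\lambda]$. Divide each into four equal intervals, with centres $t_{il}$ and half-width $\ell=1/(8q)$. For $j\le s$, let
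$$
\theta_j(w)=\alpha_j+c_0(\lambda-w)+c_0\ell^m\sum_i\varphi\{(w-t_{i\omega_{ji}})/\ell\}.
$$
For small $c_0$, the resulting $\beta_j$ satisfies (C5). It equals $c_0(\lambda-w)_+$ plus the bumps, and it is nonzero exactly on $[0,\lambda)$. The bumps are orthogonal, with squared norm of order $c_0^2/n$. Lemma 5 with $M=4$ gives the lower bound $cs\lambda q/n$.

If instead $\lambda q<1$, then $\lambda q\le\chi(K)$. In all cases, Steps 1 and 2 together give the lower bound $cs\psi(\lambda,K)$.

*Step 3: variable selection.* If $p<4s$, then $\log(ep/s)/n\le C\psi(\lambda,K)$ by (5.5), and nothing more is needed. Otherwise, form $s$ disjoint groups of $\lfloor p/s\rfloor$ covariates.

Take one cap from Step 1, with $N=1$ and $M=\lceil4/\lambda\rceil$. By (5.6) and (3.1), its squared norm can be any positive number up to $c\log(ep/s)/n$. Assign this cap to one covariate in each group. Lemma 5, with $Q=s$ and $\lfloor p/s\rfloor$ alternatives per group, gives the lower bound $cs\log(ep/s)/n$.

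*Step 4: the cubic term.* Put $\ell=\min\{\lambda,s/(8M_4n)\}$ and $u(w)=c_0(\ell-w)_+$. Let $\omega$ be uniform on $[0,1]^s$. For $j\le s$, take $\theta_j(w)=\alpha_j+c_0\omega_j(\ell-w)$. Then $\beta_j=\omega_ju$ and $\boldsymbol\beta\in\mathbb B$. With $\tilde\omega_j=\langle\tilde\beta_j,u\rangle/\|u\|^2$,
$$
\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge(c_0^2\ell^3/3)\,|\tilde\omega-\omega|^2 .
$$

By Markov's inequality, with probability at least $1/2$ at most $s/2$ of the $W_i$ lie in $[0,\ell]$. Fix any values of all the $(\boldsymbol X_i,W_i,\epsilon_i)$ for which this happens. The data, and hence $\tilde\omega$, then depend on $\omega$ only through its projection onto a subspace of dimension $t\le s/2$.

A ball of radius $s^{1/2}$ has volume at most $e^{\pi s}$ in every dimension, because $\int e^{-\pi|x|^2}dx=1$. The projection of $[0,1]^s$ lies in such a ball. For $\delta=e^{-4\pi}/4$, Fubini's theorem gives
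$$
\mathrm{vol}\{\omega\in[0,1]^s:|\tilde\omega-\omega|\le\delta s^{1/2}\}\le e^{\pi s}\cdot\delta^{s-t}e^{\pi s}\le2^{-s}.
$$
Thus the squared error is at least $cs\ell^3$ with probability at least $1/4$, on average over $\omega$. This proves (b).

(c). The assumption implies that of (a). It also gives $(G_s/n)^3\le n^{-3/(2\nu+1)}\le1/n$, so the cubic term in (a) is at most $R$. The matching lower bound follows from (b). ■

## 6. Detailed implementation of the projections

The projection $\Pi_a\boldsymbol z$ of $\boldsymbol z\in\mathbb V_k$ is computed exactly by dynamic programming.

(1) For each $j$ and each dyadic interval $J$ with $|J|\ge\tau_k$, let $e_j(J,t)$ be the least squared error in approximating $z_j$ on $J$ by at most $t$ dyadic polynomial pieces. The value $e_j(J,1)$ comes from an orthogonal projection. If $J_-$ and $J_+$ are the halves of $J$, then
$$
e_j(J,t)=\min\Big[e_j(J,1),\ \min_{1\le t'<t}\{e_j(J_-,t')+e_j(J_+,t-t')\}\Big].
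$$
The error is zero once $t\ge|J|/\tau_k$, so this step takes $O(p\tau_k^{-2})$ operations.

(2) Let $F_j(u,t)$ be the least total error for the first $j$ components, using at most $u$ nonzero components and $t$ pieces. Then $F_0=0$ and
$$
F_j(u,t)=\min\Big[F_{j-1}(u,t)+\|z_j\|^2,\ \min_{1\le t'\le\min(t,1/\tau_k)}\{F_{j-1}(u-1,t-t')+e_j(\mathbb D,t')\}\Big],
$$
where the second option is omitted if $u=0$. Backtracking from $F_p(ak,aD)$ gives $\Pi_a\boldsymbol z$.

Since $a\le2^T$, $D\le n$ and $k/\tau_k\le n$, one projection takes $O(pn^2)$ arithmetic operations. The whole estimator takes $O(pn^4\log n)$. The constants in the running time and in the risk bounds grow quickly with $\kappa$ and have not been optimized.
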